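# Level repulsion sets the cost of extra components in second data piling of Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The second data piling direction classifies perfectly as the dimension $p$ grows with the sample size $n$ fixed, but its construction uses the number $m$ of spikes. We determine what is lost when $r>m$ principal components are kept. We consider two Gaussian groups whose common covariance has $m\le n-3$ eigenvalues of order $p$ and the rest of order one. The mean difference and its part outside the leading eigenspace have length of order $p^{1/2}$. If the negative ridge parameter is estimated by averaging the $j=n-2-r\ge1$ discarded eigenvalues, the misclassification rate has exact order $p^{-\min\{n-m-1,\;j(j+3)\}/4}$, with an extra factor $\log p$ in case of a tie. Extra components thus leave the order unchanged until only about $(n-m)^{1/2}$ eigenvalues are discarded. For $n\ge m+4$ and $r>m$, replacing the estimate by its true value raises the error to order $p^{-1/2}$. In that case the best nonrandom ridge parameter has error of order $(\log p/p)^{(n-m-1)/4}$, and we find the constant and the location of this optimum. This covers the ordinary ridge discriminant. A data-dependent ridge parameter that does not use $m$ removes the logarithm.

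**MSC2020 subject classifications:** Primary 62H30; secondary 62H25, 62J07, 60B20.

**Keywords and phrases:** Data piling, eigenvalue repulsion, high dimension low sample size, misclassification rate, negative ridge.

## 1. Introduction

Two groups can sometimes be separated without error from a fixed number of observations, provided that enough variables are measured. We study how quickly the error vanishes in the high-dimension, low-sample-size (HDLSS) regime of Hall, Marron and Neeman (2005), where $p\to\infty$ and $n$ is fixed.

Along the maximal data piling direction of Ahn and Marron (2010), the training data collapse to one point per group. Chang, Ahn and Jung (2021) found a second direction along which independent test data collapse as well, in the limit, when the covariance has $m$ eigenvalues of order $p$. They start from the ridge discriminant vector, set its ridge parameter to a particular negative value, and remove all sample principal components after the $m$th. The resulting classifier is asymptotically perfect. For Gaussian data, no other fixed ridge parameter has this property.

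In applications $m$ is unknown and is replaced by a guess $r$. In their Section 5, Chang, Ahn and Jung state that piling fails for $r<m$, and that it persists at a slower rate for $r>m$. They do not specify the rate, and they defer the proof. We settle this question for Gaussian data under the spiked model of Section 2, with $n\ge m+3$.

The piling itself does not slow down: the relative width of the piles has order $p^{-1/2}$ for all $m\le r\le n-3$. The misclassification rate, however, is governed by rare training samples, and it has a phase transition. Put $q=n-m-1$, and let $j=n-2-r$ be the number of discarded eigenvalues, whose average gives the ridge parameter. The error keeps the order $p^{-q/4}$ of the correctly specified classifier exactly when $j(j+3)>q$. For $n=40$ and one spike, 33 components can be kept with no loss in order, but 34 cannot.

This protection comes from estimating the ridge parameter. A retained noise eigenvalue does harm when it nearly cancels the ridge, and repulsion between eigenvalues keeps it away from the average of the smaller ones. Nothing keeps it away from a constant. For $r>m$ and $q\ge3$, we show that the ridge parameter that is optimal in the limit has error of order $p^{-1/2}$, whatever the value of $q$. We also prove a sharp lower bound over all nonrandom ridge parameters, including those tuned with full knowledge of the model. A simple data-dependent choice beats this bound by a factor of order $(\log p)^{q/4}$.

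Second data piling has been extended to unequal covariances by Kim, Ahn and Jung (2022) and to several groups by Kim et al. (2024). Aoshima and Yata (2019) and Nakayama (2026) remove strong spikes and obtain consistency as the sample size grows. Bing and Wegkamp (2023) give excess risk rates for latent factor models, and Minsker, Ndaoud and Shen (2021) bound the error of least squares classifiers with nonnegative penalties. In regression, the optimality of negative penalties was studied by Kobak, Lomond and Sanchez (2020), Wu and Xu (2020) and Tsigler and Bartlett (2020). To our knowledge, none of these works gives the order of the error of an over-specified, negatively ridged classifier at a fixed sample size.

We borrow three classical ideas. The count of conditions needed for eigenvalues to coincide goes back to von Neumann and Wigner (1929). Our bound on the chance that an eigenvalue lies near a given point is of the type due to Wegner (1981); see also Aizenman et al. (2017). Subtracting slightly less than the smallest eigenvalue is the device by which Fuller (1977) gave finite moments to the limited information maximum likelihood estimator.

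## 2. Negatively ridged directions with $r$ components

### 2.1. Model and classifiers

For $i=1,2$, let $X_{i1},\dots,X_{in_i}$ be independent $\mathcal N_p(\mu_i,\Sigma)$ vectors, with $n_1,n_2\ge1$ fixed. Put $n=n_1+n_2$ and $\mu=\mu_1-\mu_2$. Write $\Sigma=\sum_i\lambda_iu_iu_i^T$ for the eigen-decomposition, and let $U=[u_1,\dots,u_m]$.

**Assumption 1.** *The number $m$ is fixed and $1\le m\le n-3$. For $i\le m$, $\lambda_i/p\to\sigma_i^2\in(0,\infty)$. For $i>m$, the eigenvalues $\lambda_i=\tau_i^2$ are bounded away from $0$ and $\infty$, uniformly in $i$ and $p$.*

**Assumption 2.** *As $p\to\infty$, $U^T\mu/\sqrt p\to\bar\mu\in\mathbb R^m$ and $\Delta_p:=\|\mu-UU^T\mu\|^2/p\to\Delta\in(0,\infty)$.*

This is the Gaussian case of the strongly spiked model of Chang, Ahn and Jung (2021), with a lower bound on the $\tau_i^2$. We use the notation
$$
N=n-2,\qquad q=n-m-1,\qquad \bar\tau^2=\frac1p\sum_{i>m}\tau_i^2,\qquad \varepsilon=\frac1p\Big(\sum_{i>m}\tau_i^4\Big)^{1/2}.
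$$
The symbol $\asymp$ means that a ratio is bounded away from $0$ and $\infty$ for large $p$, and $\sim$ means that it tends to one. Thus $\varepsilon\asymp p^{-1/2}$.

Let $d=\bar X_1-\bar X_2$, let $\bar X$ be the overall mean, and let $S=n^{-1}\sum_{i,l}(X_{il}-\bar X_i)(X_{il}-\bar X_i)^T$. Denote the nonzero eigenvalues of $S$ by $\hat\lambda_1>\dots>\hat\lambda_N$, its corresponding eigenvectors by $\hat u_i$, and the projection onto its nullspace by $P_0$. For $1\le r\le N$ and $\alpha\in\mathbb R$, define
$$
v_{r,\alpha}=\sum_{i=1}^r\frac{p\alpha}{\hat\lambda_i+p\alpha}\,\hat u_i\hat u_i^Td+P_0d. \tag{2.1}
$$
For $r=N$ this is the ordinary ridge discriminant vector $p\alpha(S+p\alpha I)^{-1}d$.

An independent observation $Y$ comes from group $i$ with a fixed probability $\pi_i$. It is assigned to group 1 if $v_{r,\alpha}^T(Y-\bar X)\ge0$, and to group 2 otherwise. We write $R(r,\alpha)$ for the probability of misclassification, taken over both $Y$ and the training data.

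Two ridge parameters are of special interest:
$$
\alpha_0=-\frac{\bar\tau^2}{n},\qquad \hat\alpha_r=-\frac1{N-r}\sum_{i=r+1}^N\frac{\hat\lambda_i}{p}\quad(r<N). \tag{2.2}
$$
The second data piling direction of Chang, Ahn and Jung is that of $v_{m,\hat\alpha_m}$. A user who believes that there are $r$ spikes computes $v_{r,\hat\alpha_r}$. For $r\ge m$, $\hat\alpha_r-\alpha_0\to0$ in probability.

### 2.2. Piling rate and a benchmark for the error

The width of the test data piles along $v$, relative to their distance, is $(v^T\Sigma v)^{1/2}/|v^T\mu|$. By the Cauchy–Schwarz inequality, it is at least $(\mu^T\Sigma^{-1}\mu)^{-1/2}\asymp p^{-1/2}$ for every $v$. Extra components do not prevent this order from being attained.

**Proposition 2.1.** *Suppose Assumptions 1 and 2 hold. Let $v=v_{r,\hat\alpha_r}$ with $m\le r<N$, or $v=v_{r,\alpha_0}$ with $m\le r\le N$. Then $(v^T\Sigma v)^{1/2}/|v^T\mu|=O_P(p^{-1/2})$.*

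To distinguish these directions we must look at their error rates. As a benchmark, consider all vectors
$$
v=\sum_{i=1}^Ns_i\,\hat u_i\hat u_i^Td+P_0d, \tag{2.3}
$$
where the $s_i$ are real measurable functions of $(\hat\lambda_1,\dots,\hat\lambda_N)$. The functions may depend on $p$ and on the true parameters. This class contains (2.1) for every way of choosing $r$ and $\alpha$ from the eigenvalues.

**Proposition 2.2.** *Suppose Assumptions 1 and 2 hold. There is $c>0$ such that, for large $p$ and every $v$ of the form (2.3), classification by the sign of $v^T(Y-\bar X)$ has error at least $cp^{-q/4}$.*

The proofs of all results are given in Appendix A.

## 3. Misclassification rates

### 3.1. The estimated ridge parameter

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $1\le r<m$, then $\liminf_{p\to\infty}R(r,\hat\alpha_r)>0$.*

*(ii) If $m\le r<N$ and $j=N-r$, then*
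$$
R(r,\hat\alpha_r)\asymp
\begin{cases}
p^{-q/4}, & j(j+3)>q;\\
p^{-q/4}\log p, & j(j+3)=q;\\
p^{-j(j+3)/4}, & j(j+3)<q.
\end{cases}
$$

The correct choice $r=m$ has $j=q-1$ and always falls in the first case. So does every $r\ge m$ that discards at least $\sqrt q$ eigenvalues.

The two exponents come from two rare events. Let $\phi$ be the smallest eigenvalue of the within-group scatter matrix of the leading scores $U^TX_{il}/\sqrt p$. For $r>m$, let $\gamma$ be the gap $\hat\lambda_r+p\hat\alpha_r$, measured in units of $p\varepsilon/n$. Roughly, an error becomes likely when $\phi$ or $\phi\gamma$ is as small as $\varepsilon$.

The event $\phi\le t$ has probability of order $t^{q/2}$. For $\gamma$ to be small, $j+1$ eigenvalues must nearly coincide. Real symmetric matrices with an eigenvalue of multiplicity $j+1$ form a set of codimension $j(j+3)/2$, so $\gamma\le t$ has probability of order $t^{j(j+3)/2}$. The smaller exponent determines the error. When the exponents agree, all scales of $\phi$ between $\varepsilon$ and $1$ contribute equally, which produces the logarithm.

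### 3.2. Nonrandom ridge parameters

We now let $\alpha$ be nonrandom. It may depend on $p$ and on the true parameters. Put $\Lambda=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$. Let $\eta=n_2/n$ if $Y$ is from group 1, and $\eta=n_1/n$ otherwise. Define
$$
K=\frac1{q!}\,\mathbb E\left[\Big(-\frac{(y^Tx)(y^Tz)}{\eta\Delta}-\|y\|^2\Big)_+^{q/2}\right]\in(0,\infty), \tag{3.1}
$$
where, given $\eta$, the vectors $x$, $z$ and $y$ are independent with laws
$$
\mathcal N_m\big(\bar\mu,(n_1^{-1}+n_2^{-1})\Lambda\big),\qquad \mathcal N_m\big(\eta\bar\mu,(1+n^{-1})\Lambda\big),\qquad \mathcal N_m(0,\Lambda^{-1}).
$$

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold and $q\ge3$. Let $m<r\le N$ and $j=N-r$, and let $\alpha$ be nonrandom.*

*(i) If $\alpha=\alpha_0+O(p^{-1/2})$, then $R(r,\alpha)\asymp p^{-1/2}$.*

*(ii) If $n(\alpha-\alpha_0)=t\varepsilon\sqrt{\log p}$ for a fixed $t\in\mathbb R$, then*
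$$
-\frac{4\log R(r,\alpha)}{\log p}\to
\begin{cases}
\min\{q,\;2+(j+1)t^2\}, & t\ge0;\\
\min\{q,\;2+t^2\}, & t<0.
\end{cases}
$$

*(iii) Let $\beta_*=\varepsilon\{(q-2)\log p/(j+1)\}^{1/2}$. Then*
$$
\inf_{\alpha\in\mathbb R}R(r,\alpha)\sim K\beta_*^{q/2}\asymp\Big(\frac{\log p}p\Big)^{q/4}.
$$
*A sequence with $R(r,\alpha)\sim K\beta_*^{q/2}$ must satisfy $n(\alpha-\alpha_0)\sim\beta_*$.*

For $m<r<N$ and $q\ge3$, Theorem 3.1 gives $R(r,\hat\alpha_r)=O(p^{-3/4})$. By (i), the estimator $\hat\alpha_r$ is therefore better than its own target by a power of $p$.

Theorem 3.7 of Chang, Ahn and Jung (2021) identifies the limit of $\alpha_0$ as the unique maximizer of the limiting accuracy. Part (ii) describes a shrinking neighborhood of that point. When extra components are present, the error exponent is worst at $\alpha_0$ and improves on both sides. By (iii), the optimum lies on the less negative side. The lower bound in (iii) also holds, by conditioning, for a ridge parameter computed solely from an independent data set of any size.

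### 3.3. A ridge parameter that does not use $m$

The logarithm in Theorem 3.2(iii) arises because a nonrandom ridge must keep clear of the likely positions of the retained noise eigenvalues. A data-dependent ridge need only keep clear of their observed positions. Following the idea of Fuller (1977), let
$$
\tilde\alpha=-(1-p^{-1/2})\,\hat\lambda_N/p .
$$

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold. Then $R(N,\tilde\alpha)\asymp p^{-q/4}$.*

Thus the ordinary ridge discriminant, with no projection and no choice of $m$, attains the best order in the class (2.3).

## 4. An example

The simulation model of Chang, Ahn and Jung (2021) has $n=40$, $m=1$ and $\tau_i^2=40$, so $q=38$. Theorems 3.1 and 3.2 give the following orders.

| $r$ | $2,\dots,33$ | $34$ | $35$ | $36$ | $37$ |
|---|---|---|---|---|---|
| $R(r,\hat\alpha_r)$ | $p^{-19/2}$ | $p^{-7}$ | $p^{-9/2}$ | $p^{-5/2}$ | $p^{-1}$ |
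| $R(r,\alpha_0)$ | $p^{-1/2}$ | $p^{-1/2}$ | $p^{-1/2}$ | $p^{-1/2}$ | $p^{-1/2}$ |

The correctly specified classifier has error of order $p^{-19/2}$. For the ordinary ridge discriminant, the limiting optimum $\alpha=-1$ gives order $p^{-1/2}$. The best nonrandom choice is $\alpha=-1+(6+o(1))(\log p/p)^{1/2}$, with order $(\log p/p)^{19/2}$, while $\tilde\alpha$ gives order $p^{-19/2}$. These are asymptotic orders, and the constants may matter greatly at moderate $p$.

## 5. Discussion

In the Gaussian spiked model, too few components destroy perfect classification. Too many leave the order of the error unchanged over a wide range, as long as the ridge parameter is recomputed from the discarded eigenvalues. The consistency of that estimate does not explain its success, since the true value performs much worse. What matters is its dependence on the eigenvalues that are kept.

We have kept $n$ fixed, and Theorems 3.1 and 3.3 give orders without constants. Extra components may therefore change the constant even where they leave the order intact. The codimension behind the exponent $j(j+3)$ does not depend on normality. This suggests that Theorem 3.1 extends to other smooth, light-tailed distributions, but we have not proved such an extension.

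## Appendix A: Technical details

Throughout, $p$ is large and we condition on the group of $Y$. The letters $c,C$ denote positive constants that depend only on the model and may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### A.1. Preliminary results on the discriminant score

Let $\tilde Y=Y-\bar X$ in group 1 and $\tilde Y=\bar X-Y$ in group 2, so that $\tilde Y$ is $\mathcal N_p(\eta\mu,(1+n^{-1})\Sigma)$. Put $M=v^T\tilde Y/p$. Misclassification implies $M\le0$ and is implied by $M<0$.

We can write $nS=XX^T$, where $X$ has $N$ independent $\mathcal N_p(0,\Sigma)$ columns and $X,d,\tilde Y$ are independent. Set $W=X^TU/\sqrt p$, $x=U^Td/\sqrt p$ and $z=U^T\tilde Y/\sqrt p$. Define $E,\xi,\xi',\zeta$ by
$$
\begin{aligned}
X^TX/p&=WW^T+\bar\tau^2I+\varepsilon E, & X^Td/p&=Wx+\varepsilon\xi,\\
d^T\tilde Y/p&=x^Tz+\eta\Delta_p+\varepsilon\zeta, & X^T\tilde Y/p&=Wz+\varepsilon\xi'.
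\end{aligned}
$$
Let $e_1\ge\dots\ge e_N$ and $f_1,\dots,f_N$ be the eigenvalues and unit eigenvectors of $WW^T/\varepsilon+E$. Then $g_i:=\bar\tau^2+\varepsilon e_i=n\hat\lambda_i/p$ and $\hat u_i=Xf_i/\sqrt{pg_i}$. For $v$ in (2.3),
$$
M=\eta\Delta_p+\varepsilon\zeta+x^Tz-(Wz+\varepsilon\xi')^TH(Wx+\varepsilon\xi),\qquad H=\sum_{i=1}^Nh_if_if_i^T, \tag{A.1}
$$
with $h_i=(1-s_i)/g_i$. For $v_{r,\alpha}$, put $\beta=n(\alpha-\alpha_0)$ and $a=\beta/\varepsilon$. Then
$$
h_i=\frac1{\varepsilon(e_i+a)}\quad(i\le r),\qquad h_i=\frac1{g_i}\quad(i>r).
$$

**Lemma A.1.** *The vector $(E,\xi,\xi',\zeta)$ can be replaced by a centered Gaussian vector, independent of $(W,x,z)$, with the following properties. Its covariance eigenvalues lie in $[c,C]$. The matrix $E$ is independent of $(\xi,\xi',\zeta)$ and has density proportional to $\exp(-\|E\|_F^2/4)$. Uniformly over events in all these variables, the replacement changes probabilities by a factor $1+o(1)$ and an additive term $O(\exp(-p^{1/10}))$.*

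*Proof.* Rescale the last two columns of $[X,d,\tilde Y]$ to have covariance $\Sigma$. In the basis $(u_i)$, the rows of this matrix are $(u_i^T\mu)\ell+\lambda_i^{1/2}\chi_i$. Here the $\chi_i$ are independent $\mathcal N_n(0,I)$, and $\ell$ is a fixed vector whose first $N$ entries vanish. The first $m$ rows determine $(W,x,z)$. The centered Gram matrix of the other rows, divided by $p\varepsilon$, is
$$
Z=\sum_{i>m}\big\{\nu_i(\chi_i\chi_i^T-I)+\nu_i'(\ell\chi_i^T+\chi_i\ell^T)\big\},\qquad \nu_i=\frac{\tau_i^2}{p\varepsilon},\quad \nu_i'=\frac{\tau_iu_i^T\mu}{p\varepsilon}.
$$
We have $\nu_i\asymp p^{-1/2}$, $\sum\nu_i^2=1$ and $\sum\nu_i'^2\le C$. The matrix $E$ is the leading $N\times N$ block of $Z$, and $\xi,\xi',\zeta$ are fixed multiples of other entries.

For complex symmetric $\Theta$ with $\|\Theta\|_F\le Cp^{1/10}$, the function $T(\Theta)=\log\mathbb Ee^{\operatorname{tr}\Theta Z}$ equals
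$$
\sum_{i>m}\Big\{-\tfrac12\log\det(I-2\nu_i\Theta)-\nu_i\operatorname{tr}\Theta+2\nu_i'^2\,\ell^T\Theta(I-2\nu_i\Theta)^{-1}\Theta\ell\Big\}=T_0(\Theta)+O(p^{-1/5}),
$$
where $T_0(\Theta)=\operatorname{tr}\Theta^2+2(\sum\nu_i'^2)\ell^T\Theta^2\ell$. The Gaussian law with cumulant function $T_0$ has the stated covariance and independence properties. Under both laws $\mathbb Ee^{\|Z\|_F}\le C$. It therefore suffices to compare their densities at points $Z_0$ with $\|Z_0\|_F\le p^{1/10}$.

Choose a real $\Theta$ with $\nabla T_0(\Theta)=Z_0$. By Fourier inversion, the density of $Z$ at $Z_0$ is a fixed multiple of
$$
\int \mathbb E\,e^{\operatorname{tr}\{(\Theta+\mathrm i\Xi)(Z-Z_0)\}}\,d\Xi .
$$
Under the Gaussian law the integrand is $e^{T_0(\Theta)-\operatorname{tr}\Theta Z_0}e^{-T_0(\Xi)}$, which is positive. On $\|\Xi\|_F\le p^{1/10}$ the two integrands have ratio $1+o(1)$.

For the remaining $\Xi$, tilt the law of $Z$ by $e^{\operatorname{tr}\Theta Z}$. The $\chi_i$ remain independent and normal, with covariance at least $I/2$. For such a vector $\chi$, diagonalization gives $|\mathbb Ee^{\mathrm i(\chi^TA\chi+b^T\chi)}|\le(1+\|A\|_F^2)^{-1/4}$. The integrand is hence at most
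$$
e^{T(\Theta)-\operatorname{tr}\Theta Z_0}\,(1+c\|\Xi\|_F^2/p)^{-(p-m)/4}
$$
in modulus. The integral of the last factor over $\|\Xi\|_F>p^{1/10}$ tends to zero, so the ratio of the densities tends to one uniformly. □

From now on we work with the Gaussian replacement and define $M$ by (A.1). Put
$$
L_1=1+\|E\|_F,\qquad L=L_1+\|x\|+\|z\|+\|\xi\|+\|\xi'\|+|\zeta|.
$$
The variables $W$, $E$ and $L-L_1$ are independent, and every moment of $L$ is bounded.

Let $\phi_1\ge\dots\ge\phi_m=\phi$ be the eigenvalues of $\Omega=W^TW$. Let $o,w$ be unit singular vectors with $Wo=\phi^{1/2}w$. Define
$$
b_i=W^Tf_i,\qquad \Psi=I-W^THW,\qquad \delta=\varepsilon+\frac{\varepsilon}{\phi+\varepsilon},\qquad \gamma=\min_{m<i\le r}|e_i+a|,
$$
with $\gamma=\infty$ if $r=m$. Let $H_0$ be $H$ without the terms $m<i\le r$, and put $\Psi_0=I-W^TH_0W$.

**Lemma A.2.** *Consider $v_{r,\alpha}$ with $r\ge m$. Put $\rho=\min_{i\le m}|\phi_i+\beta|$ and $J=1+\rho^{-1}+|\beta|\rho^{-2}$. There is $c_1>0$ such that, if $\varepsilon L_1\le c_1\min(1,\rho)$, then*
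$$
\|\Psi_0-\beta(\Omega+\beta I)^{-1}\|\le C\varepsilon L_1J, \tag{A.2}
$$
$$
|M-\eta\Delta_p-\beta z^T(\Omega+\beta I)^{-1}x|\le CL^4(\varepsilon J+\delta/\gamma). \tag{A.3}
$$

*Proof.* For $i>m$, Weyl's inequality gives $|e_i|\le\|E\|$. Also $Wb_i=\varepsilon(e_iI-E)f_i$. Hence $\|b_i\|^2\le2\varepsilon L_1$ and $\phi\|b_i\|^2\le4\varepsilon^2L_1^2$, so that $\|b_i\|^2\le6L_1^2\varepsilon\delta$. Each index $m<i\le r$ therefore contributes at most $CL^4\delta/\gamma$ in absolute value to (A.1). For $i>r$ we have $0<h_i\le C$. These indices contribute $O(1)$ to $H_0$ and $H_0W$, and $O(\varepsilon L_1)$ to $\Psi_0$.

Let $B$ be the $m\times m$ matrix with rows $b_1^T,\dots,b_m^T$, and put $D=BB^T+\beta I$. Then
$$
\operatorname{diag}(h_1^{-1},\dots,h_m^{-1})=D+\varepsilon E',\qquad \|E'\|\le L_1,\qquad \|\Omega-B^TB\|\le C\varepsilon L_1 .
$$
For small $c_1$ it follows that $\|D^{-1}\|\le2/\rho$ and $\|\varepsilon D^{-1}E'\|\le1/2$. Moreover, $\|D^{-1}B\|^2=\|D^{-1}-\beta D^{-2}\|\le CJ$. Since $(D+\varepsilon E')^{-1}=(I+\varepsilon D^{-1}E')^{-1}D^{-1}$, we obtain $\|H_0\|\le CJ$ and $\|H_0W\|\le CJ^{1/2}$. The resolvent identity gives
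$$
I-B^T(D+\varepsilon E')^{-1}B=\beta(B^TB+\beta I)^{-1}+\varepsilon B^TD^{-1}E'(D+\varepsilon E')^{-1}B .
$$
The last term is $O(\varepsilon L_1J)$. Replacing $B^TB$ by $\Omega$ costs $O(\varepsilon L_1|\beta|/\rho^2)$. This proves (A.2), and expanding (A.1) gives (A.3). □

If $L^4(1+|a|)\delta$ is below a small constant, then $\varepsilon/\phi\le2\delta$, $\rho\ge\phi/2$ and $\varepsilon J\le C\delta$, and the lemma applies. In that case
$$
|M-\eta\Delta_p|\le CL^4\delta\,(1+|a|+1/\gamma). \tag{A.4}
$$
Consequently,
$$
\{M\le0\}\subset\{L^4(1+|a|)\delta\ge c\}\cup\{\gamma\le\min(1,CL^4\delta)\}. \tag{A.5}
$$

**Lemma A.3.** *Let $v$ have the form (2.3). For each $t>0$ there is $c(t)>0$ such that $\mathbb P(M<0\mid W,E)\ge c(t)$ whenever $\max(\|\Psi\|,\varepsilon^2\|H\|)\ge t$.*

*Proof.* By (A.1),
$$
M=\eta\Delta_p+\varepsilon\zeta+\begin{pmatrix}z\\ \xi'\end{pmatrix}^T\mathcal B\begin{pmatrix}x\\ \xi\end{pmatrix},\qquad \mathcal B=\begin{pmatrix}\Psi&-\varepsilon W^TH\\-\varepsilon HW&-\varepsilon^2H\end{pmatrix},
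$$
and $\|\mathcal B\|\ge t$. Let $u$ be a unit eigenvector of $\mathcal B$ with eigenvalue $\pm\|\mathcal B\|$. Suppose that $|\zeta|\le1$, that $(x,\xi)$ is within distance one of $Au$, and that $(z,\xi')$ is within distance one of $\mp Au$. Then $M\le C-\|\mathcal B\|(A^2-2A-1)$, which is negative for a large constant $A=A(t)$. The probability of this event is bounded below, because the density of $(x,\xi,z,\xi',\zeta)$ is bounded below on bounded sets. □

### A.2. Preliminary results on small eigenvalues and gaps

We use the following standard facts; see Anderson, Guionnet and Zeitouni (2010, Section 4.1) and Muirhead (1982, Section 3.2).

(F1) In spectral coordinates, Lebesgue measure on real symmetric matrices is proportional to $\prod_{i<l}(e_i-e_l)\,de$ times Haar measure on the eigenvectors.

(F2) In singular value coordinates, Lebesgue measure on $N\times m$ matrices is proportional to $\prod_i\phi_i^{q/2-1}\prod_{i<l}(\phi_i-\phi_l)\,d\phi_1\cdots d\phi_m$ times the invariant measure on the singular vectors.

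(F3) If $\Omega_0$ is a standard $m\times m$ Wishart matrix with $N$ degrees of freedom, then $1/(\Omega_0^{-1})_{11}$ has the $\chi^2_q$ distribution.

Write $\Omega=\Lambda_p^{1/2}\Omega_0\Lambda_p^{1/2}$, where $\Lambda_p=\operatorname{diag}(\lambda_i/p)_{i\le m}\to\Lambda$. The smallest eigenvalue $\phi_0$ of $\Omega_0$ satisfies $c\phi\le\phi_0\le C\phi$. By (F2), its density is at most $Ct^{q/2-1}$ for all $t$, and at least $ct^{q/2-1}$ for $t\le1$. Hence, for fixed $s>0$,
$$
\mathbb E\,\delta^s\asymp
\begin{cases}
\varepsilon^{q/2}, & s>q/2;\\
\varepsilon^{q/2}\log p, & s=q/2;\\
\varepsilon^s, & s<q/2.
\end{cases} \tag{A.6}
$$

With $j=N-r$, put $\kappa=j(j+3)/2$. For $r<N$, put $\gamma_r=e_r-j^{-1}\sum_{i>r}e_i$. Let $k(a)=j+1$ for $a\ge0$ and $k(a)=1$ for $a<0$.

**Lemma A.4.** *The following hold for all $W$ and $t>0$.*

*(i) If $r<N$, then $\mathbb P(\gamma_r\le L^4t\mid W)\le Ct^\kappa$.*

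*(ii) If $m<r\le N$ and $a$ is nonrandom, then $\mathbb P\{\gamma\le\min(1,L^4t)\mid W\}\le Ct\exp\{-k(a)a^2/4+C|a|\}$.*

*Proof.* (i) For fixed $W$, apply (F1) to $WW^T/\varepsilon+E$, which is a translate of $E$. Write $e_l=e_r-\gamma_r\omega_l$ for $l>r$, where $0<\omega_{r+1}<\dots<\omega_N$ have average one. This substitution has Jacobian proportional to $\gamma_r^{j-1}$. The differences among $e_r,\dots,e_N$ contribute $\gamma_r^{j(j+1)/2}$. With the eigenvectors, $e_1,\dots,e_r$ and $\omega$ held fixed, Lebesgue measure is therefore proportional to
$$
\gamma_r^{\kappa-1}V(\gamma_r)\,d\gamma_r,\qquad V(\gamma_r)=\prod_{i<r<l}(e_i-e_r+\gamma_r\omega_l). \tag{A.7}
$$
The function $V$ is nondecreasing, and $E$ is a $j$-Lipschitz function of $\gamma_r$.

Let $\mathbb Q$ be the law with density proportional to $e^{-\|E\|_F}$. Comparing the conditional masses of $(0,s]$ and $[1,2]$ gives $\mathbb Q(\gamma_r\le s)\le Cs^\kappa$ for $s\le1$, and hence for all $s$. The Gaussian density of $E$ is at most $Ce^{-2\|E\|_F}$. Thus, for integers $u\ge1$,
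$$
\mathbb P(\gamma_r\le s,\ u\le L_1<u+1\mid W)\le Ce^{-u}s^\kappa .
$$
Condition on $L-L_1$, take $s=(u+1+L-L_1)^4t$, sum over $u$ and take expectations.

(ii) Suppose $|e_i+a|\le1$ for some $m<i\le r$. If $a\ge1$, then $e_r,\dots,e_N\le1-a$. Since $WW^T$ is nonnegative definite, $E$ then has $j+1$ eigenvalues at most $1-a$. If $a<0$, then $\|E\|\ge|e_i|\ge|a|-1$. In every case, $\|E\|_F\ge k(a)^{1/2}(|a|-1)$.

Adding a multiple of $I$ to $E$ shifts $e_i$ by the same amount. So the set $\{\|E\|_F<u,\ |e_i+a|\le s\}$ has Lebesgue measure at most $Csu^C$. On $u\le L_1<u+1$ the density of $E$ is at most $Ce^{-(u-1)^2/4}$. Choose $s$ as in (i), and sum over positive integers $u\ge k(a)^{1/2}(|a|-1)$. □

**Lemma A.5.** *Let $m<r\le N$ and $a\in\mathbb R$. Put $\iota=r$ if $a\ge0$ and $\iota=m+1$ if $a<0$. For every $W$ with $\phi\ge10(N+1)(1+|a|)\varepsilon$, there is a set $\mathcal E$ of matrices $E$, of Lebesgue measure at least $c$, on which*
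$$
\|E\|_F\le k(a)^{1/2}|a|+C,\qquad |e_\iota+a|\le2,\qquad \min_{i\ne\iota}|e_i-e_\iota|\ge7,\qquad \|b_\iota\|^2\ge c\varepsilon^2/\phi .
$$

*Proof.* Write $E=E_2+F$, where $E_2$ is the compression of $E$ to the nullspace of $W^T$. Let $\mathcal I=\{r,\dots,N\}$ if $a\ge0$, and $\mathcal I=\{m+1\}$ otherwise. Index the eigenvalues of $E_2$ on that nullspace by $i=m+1,\dots,N$. Require the $i$th to lie within distance one of
$$
10(\iota-i)-a\mathbf 1\{i\in\mathcal I\}.
$$
Let $f^\circ$ be the unit eigenvector with index $\iota$, and require also $\|F\|\le1/4$ and $|w^TFf^\circ|\ge1/8$. The admissible $E_2$ have measure at least $c$ by (F1). The admissible $F$ have a positive measure that, by rotation, does not depend on $W$ or $f^\circ$.

The bound on $\|E\|_F$ is immediate. The $\iota$th eigenvalue of $WW^T/\varepsilon+E_2$ is at distance at least 8 from the others, so Weyl's inequality gives the next two claims. Since $\|(WW^T/\varepsilon+E_2-e_\iota I)f_\iota\|\le1/4$, the part of $f_\iota$ orthogonal to $f^\circ$ has norm at most $1/28$. Hence $|w^TFf_\iota|\ge1/16$. The eigenvalue equation gives
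$$
(\phi-\varepsilon e_\iota)\,w^Tf_\iota=-\varepsilon w^TFf_\iota ,
$$
and $|\phi-\varepsilon e_\iota|\le2\phi$. Therefore $\|b_\iota\|^2\ge\phi(w^Tf_\iota)^2\ge c\varepsilon^2/\phi$. □

### A.3. Proof of Proposition 2.1

*Proof.* For $\hat\alpha_r$ we have $a=-j^{-1}\sum_{i>r}e_i$. Thus $|a|\le L_1$, and $\gamma=\gamma_r$ when $r>m$. For $\alpha_0$ we have $a=0$. In both cases Lemma A.4 gives $1/\gamma=O_P(1)$. As $\delta=O_P(\varepsilon)$, (A.4) yields $M-\eta\Delta_p=O_P(\varepsilon)$. By Lemma A.1 this holds in the original model too.

There, given $v$, the score $M$ is normal with mean $\eta v^T\mu/p$ and variance $(1+n^{-1})v^T\Sigma v/p^2$. It follows that $v^T\mu/p=\Delta_p+O_P(\varepsilon)$ and $(v^T\Sigma v)^{1/2}/p=O_P(\varepsilon)$. □

### A.4. Proof of Proposition 2.2

*Proof.* Let $\mathcal S$ be the set of $(W,E)$ with $\phi\le\varepsilon$, $\phi_1,\dots,\phi_{m-1}\in[1,2]$ and $\|E\|_F\le1$. By (F2), $\mathbb P(\mathcal S)\ge c\varepsilon^{q/2}$.

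On $\mathcal S$, replace $\phi$ by $4\phi$, keeping the other singular coordinates of $W$, and replace $E$ by $E-3\phi ww^T/\varepsilon$. This map is injective. By (F2), it changes the probability of any subset of $\mathcal S$ by at most a constant factor. It preserves $WW^T+\varepsilon E$, and hence $H$.

The values of $o^T\Psi o$ before and after the map are $1-\phi w^THw$ and $1-4\phi w^THw$. At least one of them has modulus $3/5$ or more. Thus $\mathbb P(\|\Psi\|\ge3/5)\ge c\varepsilon^{q/2}$, and Lemma A.3 completes the proof. □

### A.5. Proof of Theorem 3.1

*Proof.* (i) For $i\le r<m$ we have $h_i^{-1}\ge g_r-g_{r+1}=\phi_r-\phi_{r+1}+o_P(1)$. The limiting Wishart eigenvalues are positive and distinct, so $\|H\|=O_P(1)$ and $f_m=\pm w+o_P(1)$. Since $h_m=1/g_m$,
$$
o^T\Psi o=1-\phi w^THw=\frac{\bar\tau^2}{\phi+\bar\tau^2}+o_P(1).
$$
The claim follows from Lemma A.3.

(ii) *Upper bound.* Recall that $|a|\le L$, and that $\gamma=\gamma_r$ if $r>m$. By (A.5), Markov's inequality and Lemma A.4(i),
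$$
\mathbb P(M\le0\mid W)\le\mathbb P(L^5\delta\ge c\mid W)+\mathbb P(\gamma_r\le CL^4\delta\mid W)\le C\delta^\kappa .
$$
Now apply (A.6) with $s=\kappa$.

*Lower bound.* For $r=m$ we have $j(j+3)=(q-1)(q+2)>q$, and Proposition 2.2 applies. Let $r>m$, and fix $W$ with $\phi\ge C_1\varepsilon$, where $C_1$ is a large constant. Take the set $\mathcal E$ given by Lemma A.5 with the value $a=0$, so that $\iota=r$. On this set $\gamma_r\le C$.

In the coordinates of (A.7), form $\mathcal E'$ by replacing $\gamma_r$, at each point of $\mathcal E$, by an arbitrary value in $(0,\varepsilon/\phi)$. This leaves $b_r$ unchanged and keeps $\|E\|_F\le C$. Since $e_i-e_r\ge7$ for $i<r$, the factor $V$ changes by a bounded ratio. Therefore
$$
\mathbb P(E\in\mathcal E'\mid W)\ge c(\varepsilon/\phi)^\kappa .
$$

On $\mathcal E'$, the choice $\hat\alpha_r$ gives $h_i>0$ for all $i\le r$, and $h_r=1/(\varepsilon\gamma_r)\ge\phi/\varepsilon^2$. Hence
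$$
\|\Psi_0-\Psi\|=\Big\|\sum_{m<i\le r}h_ib_ib_i^T\Big\|\ge h_r\|b_r\|^2\ge c_2 ,
$$
where $c_2>0$ does not depend on $C_1$. Also $|\beta|\le C\varepsilon$. By (A.2), $\|\Psi_0\|\le C\varepsilon(1+1/\phi)\le c_2/2$ once $C_1$ and $p$ are large. Lemma A.3 now gives $\mathbb P(M<0\mid W)\ge c(\varepsilon/\phi)^\kappa$. Integrating over $W$,
$$
\mathbb P(M<0)\ge c\,\varepsilon^\kappa\int_{C\varepsilon}^1t^{q/2-\kappa-1}\,dt .
$$
This matches the upper bound in all three cases. □

### A.6. Proof of Theorem 3.2

*Proof.* We treat the retained noise eigenvalues and the smallest leading eigenvalue separately, and then combine the estimates.

**On the retained noise eigenvalues.** By (A.5), Markov's inequality and Lemma A.4(ii),
$$
\mathbb P(M\le0\mid W)\le C\{(1+|a|)\delta\}^q+C\delta\exp\{-k(a)a^2/4+C|a|\}. \tag{A.8}
$$
Since $q\ge3$, (A.6) gives $\mathbb E\delta\le C\varepsilon$.

For a lower bound, let $|a|\le\log p$, fix $W$ with $\phi\ge1$, and take $\mathcal E$ from Lemma A.5. Each line parallel to $I$ meets $\mathcal E$ in a set of bounded length, because $|e_\iota+a|\le2$ there. On every such line that meets $\mathcal E$, take the segment where $|e_\iota+a|\le\varepsilon$. The union of these segments has measure at least $c\varepsilon$. On it, $\|E\|_F\le k(a)^{1/2}|a|+C$ and $\varepsilon^2\|H\|\ge1$. Lemma A.3 gives
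$$
\mathbb P(M<0)\ge c\varepsilon\exp\{-k(a)a^2/4-C|a|\}\qquad(|a|\le\log p). \tag{A.9}
$$
For bounded $a$, (A.6), (A.8) and (A.9) prove (i).

**On the smallest leading eigenvalue.** Suppose that $\beta\to0$ and $|a|\to\infty$, with $a$ of constant sign $\pm$. We show that there are constants $K_\pm\in(0,\infty)$ such that
$$
(K_\pm-o(1))|\beta|^{q/2}\le R(r,\alpha)\le(K_\pm+o(1))|\beta|^{q/2}+C\varepsilon e^{-k(a)a^2/4+C|a|}. \tag{A.10}
$$

Fix $A>1$. The expectation of the first term of (A.8) over $\{\phi_0>A|\beta|\}$ is at most $C|\beta|^q+CA^{-q/2}|\beta|^{q/2}$. On the complementary event, substitute $\phi_0=|\beta|s$ with $s\le A$. By (F2), the joint density of $s$ and the other spectral coordinates of $\Omega_0$, divided by $|\beta|^{q/2}$, converges pointwise and has an integrable majorant. The limit is the product of a measure $c_0\,d(s^{q/2})$ and a probability law. Under that law, the eigenvector $o_0$ belonging to $\phi_0$ is uniform on the sphere.

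Hold these coordinates fixed and put $y_0=\Lambda^{-1/2}o_0$. Then $|\beta|\Omega^{-1}\to y_0y_0^T/s$. Unless $s=\|y_0\|^2$, it follows that $\rho\asymp|\beta|$ and
$$
\beta(\Omega+\beta I)^{-1}\to\pm\frac{y_0y_0^T}{s\pm\|y_0\|^2}.
$$
Moreover, $\varepsilon J\to0$, $\delta\le2$ and $\gamma\ge|a|-L$. So Lemma A.2 applies with probability tending to one, and the right side of (A.3) tends to zero in probability.

Let $Q=(y_0^Tx)(y_0^Tz)/(\eta\Delta)$, where $x$ and $z$ now have their limiting laws from (3.1). Dominated convergence, followed by $A\to\infty$, gives (A.10) with
$$
K_\pm=c_0\,\mathbb E\int_0^\infty\mathbf 1\Big\{1\pm\frac{Q}{s\pm\|y_0\|^2}<0\Big\}\,d(s^{q/2}).
$$
These constants are finite, since the indicator vanishes for $s>\|y_0\|^2+|Q|$.

**On the constants.** We have $K_+=c_0\mathbb E(-Q-\|y_0\|^2)_+^{q/2}>0$. To find $c_0$, apply the same substitution to the event $(\Omega_0^{-1})_{11}\ge1/|\beta|$, which forces $s\le1$. By (F3),
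$$
c_0\,\mathbb E|o_{0,1}|^q=\{2^{q/2}\Gamma(q/2+1)\}^{-1}.
$$
The expression defining $K_+$ is homogeneous of degree $q$ in $y_0$, so we may replace $o_0$ by a standard normal vector in both expectations. The $q$th absolute moment of a standard normal variable is $2^{q/2}\Gamma\{(q+1)/2\}/\sqrt\pi$. By the duplication formula, its product with $2^{q/2}\Gamma(q/2+1)$ is $q!$. Thus $K_+=K$.

For $Q>0$, the indicator in $K_-$ equals one on $\|y_0\|^2<s<\|y_0\|^2+Q$. Since $q/2\ge1$, this gives $K_-\ge c_0\mathbb EQ_+^{q/2}$. Given $y_0$ and $\eta$, the variables $y_0^Tx$ and $y_0^Tz$ are independent normals whose means have the same sign. Hence $\mathbb E\{\operatorname{sgn}(Q)|Q|^{q/2}\}\ge0$, and
$$
K_-\ge c_0\,\mathbb E(-Q)_+^{q/2}>K_+ . \tag{A.11}
$$

**Conclusion.** Part (ii) follows from (A.9) and (A.10) when $t\ne0$, and from (i) when $t=0$.

For (iii), put $t_*=\{(q-2)/(j+1)\}^{1/2}$. If $a=t\sqrt{\log p}$ with $t>t_*$, the last term in (A.10) is negligible. Letting $t\downarrow t_*$ shows that $\inf_\alpha R(r,\alpha)\le(1+o(1))K\beta_*^{q/2}$.

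Conversely, take any sequence with $R(r,\alpha)=O(\beta_*^{q/2})$. Pass to a subsequence along which $a$ has constant sign, and both $\beta$ and $a/\sqrt{\log p}$ converge in $[-\infty,\infty]$. Call the second limit $t$.

If the limit of $\beta$ were nonzero, (A.3) would show that $M$ converges in law to $\eta\Delta+z^T\Psi_\infty x$. Here $\Psi_\infty$ is the limit of $\beta(\Omega+\beta I)^{-1}$, which is nonzero and independent of $(x,z)$. The error would then stay bounded away from zero. Hence $\beta\to0$.

If $t$ is finite, (A.9) forces $2+k(a)t^2\ge q$. In every case, therefore, $|t|\ge t_*>0$, and (A.10) gives
$$
\liminf\frac{R(r,\alpha)}{K\beta_*^{q/2}}\ge\frac{K_\pm}{K_+}\Big(\frac{|t|}{t_*}\Big)^{q/2}.
$$
By (A.11), the right side is at least one, with equality only when $t=t_*$. This proves both claims of (iii). □

### A.7. Proof of Theorem 3.3

*Proof.* The lower bound is Proposition 2.2. For $\tilde\alpha$ we have $a=-e_N+p^{-1/2}g_N/\varepsilon$. Since $N>m$, this gives $|a|\le CL$. If $\varepsilon L$ is below a small constant, then $g_N\ge c$, and so $\gamma=e_N+a\ge c$. By (A.5), $M\le0$ therefore implies $L^5\delta\ge c$. Markov's inequality and (A.6) give $\mathbb P(M\le0)\le C\mathbb E\delta^q\le C\varepsilon^{q/2}$. □
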